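\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{How accurately approximate Bayesian computation (ABC)\\ can recover a Bayes factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{rmp} showed that an ABC Bayes factor can differ from the exact one by an unbounded factor, even when the
summary statistic is sufficient within each model. Later work gave conditions under which ABC still selects the
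right model. We determine how small the discrepancy itself can be made, for $n$ iid observations, by optimising
over all additive summaries of any dimension, all norms and all tolerances. For regular models and outside
boundary cases, an error $n^\gamma$, $\gamma<1/2$, on the log Bayes factor is attainable at local acceptance rate
$n^{-a}$ exactly when the log-likelihood ratios between the models span fewer than $a/(1/2-\gamma)$ dimensions.
When no finite-dimensional space contains these ratios with positive prior probability, every such scheme with a
polynomial acceptance rate understates the evidence for the true model by a factor $\exp(n^{1/2-o(1)})$ or more.
For the normal versus Laplace benchmark, the optimal error at acceptance rate $e^{-R}$ has order
$\sqrt n\,R^{-3/2}$ when $\log n\le R=o(n^{1/5})$.

\medskip\noindent\textbf{Keywords}: likelihood-free inference, Bayes factor, acceptance rate, integral probability
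metric, anti-concentration.
\end{abstract}

\section{Introduction}

Approximate Bayesian computation compares two models by simulating from both and counting how often each one
produces data resembling the observations. \cite{grelaud} proved that this recovers the exact Bayes factor for
Gibbs random fields, and \cite{didelot} extended the argument to exponential families. \cite{rmp} showed that it
fails in general; see also \cite{rcmp}. For a summary that is sufficient within each model, they expressed the
discrepancy between the exact and the ABC Bayes factors as a ratio of conditional densities, and they gave two
examples where the ABC answer converges to a constant. They left insufficient summaries to further research.
Moreover, both examples are repaired by adding one statistic, so they do not tell whether a better summary would
always remove the difficulty.

The subsequent theory is mostly about \emph{consistency}. \cite{mprr} characterise, through asymptotic means, the
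summaries whose Bayes factor selects the true model. Distances between empirical distributions avoid the choice
of a low-dimensional summary \citep{bernton,legramanti}, and \cite{grazian} establishes consistent selection
between separated models with the Wasserstein distance. These results give the sign of the log Bayes factor but
do not compare its value with the exact one. The balance between accuracy and acceptance rate has been studied
for parameter estimation with a given summary \citep{barber,frazier,li}. The information that a summary must carry
about a regular $p$-dimensional parameter is about $(p/2)\log n$ \citep{hayashi,bansal}. We know of no earlier
lower bound on the error of an ABC Bayes factor that is uniform over summaries and distances.

This paper gives such a bound and shows that it is sharp. Some restriction on the summary is needed, since the
Bayes factor is itself a sufficient statistic for model choice \citep{prangle}. We require the summary to be a
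sum over the observations. It may be infinite-dimensional, may change with $n$, and may be designed with full
knowledge of both likelihoods. Our main result, Theorem~\ref{thm:main}, computes the best possible probability of
reaching a given accuracy at a given polynomial acceptance rate. It depends only on the linear span of the
log-likelihood ratios between one model and its best approximations in the other. The result thus extends the
negative finding of \cite{rmp} from particular summaries to all additive ones, and it gives a converse, for iid
data, to the positive findings of \cite{grelaud} and \cite{didelot}.

Section~\ref{sec:setting} defines the schemes and their cost. Section~\ref{sec:fixed} treats a fixed insufficient
summary at zero tolerance, and Section~\ref{sec:all} proves the uniform lower bound. Section~\ref{sec:rank}
identifies the models that escape it and contains the main theorem. Section~\ref{sec:examples} computes optimal
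errors in three examples, and Section~\ref{sec:end} concludes.

\section{ABC model choice and its cost}\label{sec:setting}

Model $j\in\{1,2\}$ has densities $f_j(x|\theta_j)>0$ with respect to a common $\sigma$-finite measure on
$\mathcal X$. They are continuous in $\theta_j$, which ranges over a Borel set $\Theta_j\subset\RR^{p_j}$ and has
prior $\pi_j$. Both models have prior weight $1/2$. For a sample $\by=(y_1,\dots,y_n)$, put
$$
\ell_j(\theta_j;\by)=\sum_{i=1}^n\log f_j(y_i|\theta_j),\qquad
w_j(\by)=\int e^{\ell_j(\theta_j;\by)}\,\pi_j(\mathrm d\theta_j),\qquad B(\by)=\frac{w_1(\by)}{w_2(\by)} .
$$
We label the models so that the first one generates the data. Thus $P_\theta$ has density $f_1(\cdot|\theta)$,
and $\PP$ is the joint law of $\theta\sim\pi_1$ and $\by\sim P_\theta^n$. We write $Pg$ for $\int g\,\mathrm dP$.

A \emph{scheme} consists of a finite or countable family $\phi=(\phi_1,\phi_2,\dots)$ of measurable real functions
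and a tolerance $\epsilon\ge0$. Both may depend on $n$. Its summary and distance are
$$
\eta(\by)=\sum_{i=1}^n\phi(y_i),\qquad \rho(\by,\bz)=\|\eta(\by)-\eta(\bz)\|,
$$
where $\|\cdot\|\in[0,\infty]$ is the supremum norm. The norm of any separable space is a supremum of countably
many linear forms. Schemes therefore include empirical moments and histograms under any norm, as well as the
Kolmogorov, Wasserstein-1 and maximum mean discrepancy distances.

As the number of simulations grows, the ABC Bayes factor converges to
\begin{equation}\label{eq:abc}
B^\epsilon(\by)=\frac{\int\II_{\rho(\by,\bz)\le\epsilon}\,w_1(\bz)\,\mathrm d\bz}
{\int\II_{\rho(\by,\bz)\le\epsilon}\,w_2(\bz)\,\mathrm d\bz},
\end{equation}
which is a weighted average of $B(\bz)$ over the accepted samples. The \emph{discrepancy} is
$$
\Delta=\log B(\by)-\log B^\epsilon(\by),
$$
with $\Delta=+\infty$ if both integrals vanish. We measure the cost of a scheme by its \emph{local} and
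\emph{prior acceptance rates},
$$
\alpha=P_\theta^n\{\bz:\rho(\by,\bz)\le\epsilon/4\},\qquad
\bar\alpha=\frac12\int\II_{\rho(\by,\bz)\le\epsilon/4}\,\{w_1(\bz)+w_2(\bz)\}\,\mathrm d\bz .
$$
The first corresponds to a sampler that has already found the true parameter, and the second to the usual
rejection sampler. Both are evaluated at a quarter of the tolerance. Section~\ref{sec:all} shows that the lower
bounds do not need this factor for summaries of moderate dimension, or for Gaussian acceptance kernels.

The lower bounds use only the following weak form of the BIC expansion.
\begin{itemize}
\item[(A)] There is a measurable map $\psi:\Theta_1\to\Theta_2$ such that $\log w_1(\by)-\ell_1(\theta;\by)$ and
$\log w_2(\by)-\ell_2(\psi(\theta);\by)$ are $O_\PP(\log n)$.
\end{itemize}
In regular cases $\psi(\theta)$ is the Kullback--Leibler projection of $P_\theta$ on model 2. We set
$$
h_\theta(x)=\log\frac{f_1(x|\theta)}{f_2(x|\psi(\theta))},\qquad H_\theta(\by)=\sum_i h_\theta(y_i).
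$$
The notations $\eta$ and $H_\theta$ also apply to subsamples. Linear relations between functions on $\mathcal X$
are understood almost everywhere.

\section{The difficulty with a fixed summary}\label{sec:fixed}

We begin in the setting of \cite{rmp}, where $\phi$ is fixed and the tolerance has been sent to zero. ABC then
returns $B^\eta(\by)$, the ratio of the prior predictive densities of $\eta$ at $\eta(\by)$. The change of measure
behind Stein's lemma shows that their exponential discrepancy does not depend on sufficiency.

\begin{proposition}\label{prop:fixed}
Fix $\theta$. Assume that $P_\theta|h_\theta|<\infty$, that $n^{-1}\log B\to P_\theta h_\theta$ in
$P_\theta^n$-probability, and that $\pi_2$ gives positive mass to every set
$$
U_\kappa=\big\{\psi':P_\theta|\log f_2(\cdot|\psi')-\log f_2(\cdot|\psi(\theta))|<\kappa\big\},\qquad\kappa>0 .
$$
Let $\phi:\mathcal X\to\RR^d$ have a finite nonsingular covariance under $P_\theta$. Assume that $\phi$ is
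$\mathbb Z^d$-valued, or that some convolution power of its law has a nonzero absolutely continuous part. If
$h_\theta\notin\spn(1,\phi_1,\dots,\phi_d)$, then $P_\theta^n(B/B^\eta\ge e^{\kappa n})\to1$ for some $\kappa>0$.
\end{proposition}

\begin{proof}
By linear independence there is a bounded $u$ with $P_\theta u=0$, $P_\theta(u\phi)=0$ and
$P_\theta(uh_\theta)=-1$. Let $\mathrm dQ=(1+\tau u)\,\mathrm dP_\theta$, where $\tau>0$ and $|\tau u|\le1/2$.
The Kullback--Leibler divergence $D$ of $Q$ from $f_2(\cdot|\psi(\theta))$ satisfies
$D\le P_\theta h_\theta-\tau+\tau^2P_\theta u^2$. Choose $\tau$ and $\kappa$ so that
$D+5\kappa<P_\theta h_\theta$.

Restrict the integral defining $w_2$ to $U_\kappa$, then apply Jensen's inequality and the law of large numbers.
This shows that the density of $Q^n$ is at most $e^{n(D+3\kappa)}w_2$, with $Q^n$-probability tending to one.
The event $A_n=\{B^\eta\ge e^{n(D+4\kappa)}\}$ has probability at most $e^{-n(D+4\kappa)}$ under $w_2$. Hence
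$Q^n(A_n)\to0$.

Under $Q$ and $P_\theta$, the laws of $\phi$ are equivalent and have the same mean. In the lattice case, the local
limit theorem bounds the ratio of the point probabilities of $\eta$ within distance $O(\sqrt n)$ of its mean. In
the other case, both laws of $n^{-1/2}(\eta-nP_\theta\phi)$ converge in total variation to nondegenerate normal
laws. (See \citealp{br}, for both results.) Since $A_n$ depends only on $\eta$, we get $P_\theta^n(A_n)\to0$, and
the claim follows.
\end{proof}

This applies to both examples of \cite{rmp}, where $\phi(x)=x$ and $h_\theta$ involves $\log x!$ or $x^2$. It says
nothing about summaries that become richer as $n$ grows.

\section{The difficulty with all additive summaries}\label{sec:all}

The obstruction is as follows. A positive fraction of the sample can be regarded as drawn from a law that does not
depend on $\theta$. An additive summary encodes this part without access to the rest, hence without knowing
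$\theta$. Yet this part enters $\log B$ through $h_\theta$. The summary must therefore retain its
log-likelihood ratios at many parameter values simultaneously, and each of them lowers the acceptance rate.

Fix a Borel set $\Theta_0\subset\Theta_1$, a probability measure $\mu$, and constants $c\in(0,1)$ and $b>0$ such
that
\begin{equation}\label{eq:minor}
P_\theta\ge c\mu\quad\text{and}\quad|h_\theta|\le b\ \ \mu\text{-a.e.},\qquad\theta\in\Theta_0 .
\end{equation}
With distances taken in $L^2(\mu)$, define a probabilistic analogue of the Kolmogorov width,
$$
\omega_r(\sigma)=\sup_{v_1,\dots,v_r\in L^2(\mu)}
\pi_1\big\{\theta\in\Theta_0:\dist\big(h_\theta,\spn(1,v_1,\dots,v_r)\big)<\sigma\big\}.
$$
Let $E_\theta(s)$ be the set of samples for which both differences in (A) are at most $s$ in absolute value.

We allow two generalisations. For a measurable family $\nu_\theta$ of laws on the space of sequences in which
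$\eta$ takes its values, put
$$
\alpha_\nu=\nu_\theta\{\xi:\|\xi-\eta(\by)\|\le\epsilon/4\}.
$$
Both $\alpha$ and $\bar\alpha$ have this form. For a measurable acceptance probability $K(\by,\bz)\in[0,1]$, let
$\Delta_K$ be the discrepancy when $K$ replaces the indicator in \eqref{eq:abc}.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:minor}. Let $n\ge3$, $R,\delta,s\ge0$, $\sigma>0$, let $r\ge0$ be an integer, and put
$$
t=2\delta+2R+3s+2b(r+1)+6\log n .
$$
For every scheme, every $\nu$, and every $K$ such that $K\ge e^{-R}$ on $\{\rho\le\epsilon\}$,
\begin{multline}\label{eq:lower}
\PP\big(\theta\in\Theta_0,\ \by\in E_\theta(s),\ \alpha_\nu\ge e^{-R},\ \Delta_K\le\delta\big)\\
\le\omega_r(\sigma)+\frac{6t\,(2e^R\log n)^{1/(r+1)}}{\sigma\sqrt{cn}}+\frac3{\log n}+e^{-cn/8}.
\end{multline}
The same bound holds when $\Delta_K\le\delta$ is replaced by $|\log B(\by)-\Psi(\eta(\by))|\le\delta$, for any
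measurable real function $\Psi$ that varies by at most $\delta$ between points at distance at most $\epsilon$.
\end{theorem}

The right-hand side does not depend on the summary. When $\epsilon=0$ the function $\Psi$ is arbitrary, so no
correction factor computed from the summary can evade the bound.

The proof borrows the splitting of a law along a minorant \citep{nummelin}, random codebooks \citep{shannon}, and
the view of a sketch as a message between two halves of the data \citep{ams}. It also uses the following version
of the inequality of \cite{esseen}, which we prove in order to control the dependence on the dimension.

\begin{lemma}\label{lem:esseen}
Let $X_1,\dots,X_m$ be iid in $[-b,b]^k$ with nonsingular covariance $\Gamma$. If $t\ge2kb$, the sum $\sum_iX_i$
lies in any given cube $v+[-t,t]^k$ with probability at most $(4t/\sqrt m)^k(\det\Gamma)^{-1/2}$.
\end{lemma}

\begin{proof}
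The function $\{\sin(x/2)/(x/2)\}^2=\int_{-1}^1(1-|\lambda|)e^{\mathrm i\lambda x}\,\mathrm d\lambda$ is
nonnegative and exceeds $0.9$ on $[-1,1]$. The probability is therefore at most
$0.9^{-k}\int_{[-1,1]^k}|\chi(\lambda/t)|^m\,\mathrm d\lambda$, where $\chi$ is the characteristic function of
$X_1$. On this domain $|\lambda^{\mathrm T}(X_1-X_2)|\le t$. Since $\cos x\le1-x^2/3$ on $[-1,1]$,
$$
|\chi(\lambda/t)|^2=\EE\cos\{\lambda^{\mathrm T}(X_1-X_2)/t\}\le\exp\{-2\lambda^{\mathrm T}\Gamma\lambda/(3t^2)\}.
$$
The integral is thus at most $(3\pi t^2/m)^{k/2}(\det\Gamma)^{-1/2}$, and $\sqrt{3\pi}/0.9<4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: removing the priors.} Write $E_\theta=E_\theta(s)$. For $\by,\bz\in E_\theta$ we have
$B(\by)\ge e^{H_\theta(\by)-2s}$ and $w_2(\bz)\ge e^{-s-H_\theta(\bz)}e^{\ell_1(\theta;\bz)}$. The numerator of
the ABC Bayes factor is at most one. So, for $\by\in E_\theta$, the inequality $\Delta_K\le\delta$ implies
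\begin{equation}\label{eq:key}
\int_{E_\theta}\II_{\rho(\by,\bz)\le\epsilon}\,e^{H_\theta(\by)-H_\theta(\bz)}\,P_\theta^n(\mathrm d\bz)
\le e^{\delta+R+3s}\le e^t .
\end{equation}
For $\theta\in\Theta_0$, let $G_\theta$ be the set of $\by\in E_\theta$ that satisfy \eqref{eq:key} and
$\alpha_\nu\ge e^{-R}$. For other $\theta$, let $G_\theta=\emptyset$. These sets are invariant under permutations
of the sample, and it suffices to bound $\PP(\by\in G_\theta)$.

\smallskip
\emph{Step 2: splitting the sample.} For $\theta\in\Theta_0$ write $P_\theta=c\mu+(1-c)\mu_\theta$, and set
$\mu_\theta=\mu$ elsewhere. For $\theta\in\Theta_0$, a permutation-invariant function has the same integral under
$P_\theta^n$ as under
$$
\sum_{m=0}^n\beta_mQ_{\theta,m},\qquad\beta_m=\binom nm c^m(1-c)^{n-m},\qquad
Q_{\theta,m}=\mu^m\otimes\mu_\theta^{n-m}.
$$
The weights with $m<cn/2$ add up to at most $e^{-cn/8}$. Fix $m\ge cn/2$, and draw $\theta\sim\pi_1$ and
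$\by=(\bx,\bu)\sim Q_{\theta,m}$. Then $\bx\sim\mu^m$ is independent of $(\theta,\bu)$, and
$\eta(\by)=\eta(\bx)+\eta(\bu)$.

\smallskip
\emph{Step 3: two codebooks.} Let $J=\lceil e^R\log n\rceil\le2e^R\log n$, and let $g(\bx)$ be the probability of
$\by\in G_\theta$ given $\bx$. Form a random centre $\xi-\eta(\bu')$, where $(\theta',\bu')$ is an independent
copy of $(\theta,\bu)$ and $\xi\sim\nu_{\theta'}$. Given $\bx$, it lies within $\epsilon/4$ of $\eta(\bx)$ with
probability at least $e^{-R}g(\bx)$. With $J$ independent centres, the probability that $\by\in G_\theta$ and no
centre is this close is at most
$$
\EE\big[g(\bx)\exp\{-Je^{-R}g(\bx)\}\big]\le e^R/J\le1/\log n .
$$
Fix nonrandom centres $\xi_1,\dots,\xi_J$ for which this bound holds. Let $I(\bx)$ be the index of the first one
within $\epsilon/4$ of $\eta(\bx)$, when there is one. The map $I$ does not depend on $\theta$.

For $\bu$, draw $J$ further centres $\xi-\eta(\bx')$, with $\xi\sim\nu_\theta$ and $\bx'\sim\mu^m$, independently
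of each other and of $(\bx,\bu)$ given $\theta$. Let $I'(\bu)$ be the index of the first one within $\epsilon/4$
of $\eta(\bu)$. The same calculation, conditioning now on $(\theta,\bu)$, bounds by $1/\log n$ the probability
that $\by\in G_\theta$ and $I'(\bu)$ is undefined. Let $\zeta$ collect $\theta$, $\bu$ and this second codebook.
It is independent of $\bx$.

\smallskip
\emph{Step 4: the indices determine the log-likelihood ratio.} Given $\theta$ and the second codebook, consider
the cells
$$
A_{il}=\{(\bx,\bu)\in G_\theta:I(\bx)=i,\ I'(\bu)=l\}.
$$
Each has $\rho$-diameter at most $\epsilon$. If $Q_{\theta,m}(A_{il})>0$, put
$$
L_{il}=-\log\Big(\beta_m\int_{A_{il}}e^{-H_\theta}\,\mathrm dQ_{\theta,m}\Big),
$$
which is finite because $\int e^{-H_\theta}\,\mathrm dP_\theta^n=1$. Otherwise put $L_{il}=0$. By \eqref{eq:key}
and Step 2, $H_\theta\le L_{il}+t$ on every cell of positive measure. By Markov's inequality,
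$$
\beta_m\,Q_{\theta,m}\big(A_{il}\cap\{H_\theta<L_{il}-t\}\big)\le e^{-t}.
$$
Summed over $i$, $l$ and $m$, these exceptions have probability at most $(n+1)J^2e^{-t}\le1/\log n$.

Say that $(\bx,\zeta)$ \emph{succeeds} if $\theta\in\Theta_0$, both indices are defined, and
\begin{equation}\label{eq:decode}
|H_\theta(\bx)-F(\zeta,I(\bx))|\le t,\qquad F(\zeta,i)=L_{i,I'(\bu)}-H_\theta(\bu).
\end{equation}
If $S_m$ is the probability of success, we have shown that
\begin{equation}\label{eq:reduce}
\PP(\by\in G_\theta)\le e^{-cn/8}+3/\log n+\max_{m\ge cn/2}S_m .
\end{equation}

\smallskip
\emph{Step 5: decoding at several parameters.} Put $k=r+1$. Take independent copies $\zeta_1,\dots,\zeta_k$ of
$\zeta$, with parameters $\theta^1,\dots,\theta^k$, and a single $\bx$. Let $\mathcal E$ be the event that, for
every $j\le k$, the pair $(\bx,\zeta_j)$ succeeds and
\begin{equation}\label{eq:new}
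\dist\big(h_{\theta^j},\spn(1,h_{\theta^1},\dots,h_{\theta^{j-1}})\big)\ge\sigma .
\end{equation}
Let $S_m(\bx)$ be the probability of success given $\bx$. Given $\bx$ and earlier copies that meet both
requirements, copy $j$ meets them with probability at least $S_m(\bx)-\omega_r(\sigma)$. Jensen's inequality then
gives $\Pr(\mathcal E)\ge(S_m-\omega_r(\sigma))_+^k$.

Now condition instead on copies that satisfy \eqref{eq:new} and have all $\theta^j\in\Theta_0$. By Gram--Schmidt,
the covariance matrix of $(h_{\theta^1},\dots,h_{\theta^k})$ under $\mu$ has determinant at least $\sigma^{2k}$.
On $\mathcal E$, the vector $(H_{\theta^j}(\bx))_{j\le k}$ lies in one of $J$ fixed cubes of half-side $t$, one
for each value of $I(\bx)$. Lemma~\ref{lem:esseen} gives $\Pr(\mathcal E)\le J\{4t/(\sigma\sqrt m)\}^k$. Therefore
$$
S_m\le\omega_r(\sigma)+\frac{4tJ^{1/k}}{\sigma\sqrt m},
$$
and \eqref{eq:lower} follows from \eqref{eq:reduce}.

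For the last assertion, define $G_\theta$ with $|\log B-\Psi(\eta)|\le\delta$ in place of \eqref{eq:key}. If
$\by\in G_\theta$ and $I(\bx)=i$, then $|H_\theta(\by)-\Psi(\xi_i+\eta(\bu))|\le2s+2\delta$. So the inequality in
\eqref{eq:decode} holds with $F(\zeta,i)=\Psi(\xi_i+\eta(\bu))-H_\theta(\bu)$, and Step 5 is unchanged.
\end{proof}

The freedom in $\nu$ and $K$ covers several variants of the algorithm.
\begin{itemize}
\item In a normed space of dimension $d$, the ball of radius $\epsilon$ is covered by $9^d$ balls of radius
$\epsilon/4$. Adding one of their centres, chosen uniformly, to the simulated summary turns an acceptance rate
$e^{-R}$ at tolerance $\epsilon$ into $\alpha_\nu\ge9^{-d}e^{-R}$. For $d=o(\log n)$, the lower bounds below
therefore hold with acceptance rates computed at $\epsilon$ itself.
\item Suppose $K=\exp(-\rho^2/\tau^2)$ has mean at least $e^{-R}$ under the proposal. Then
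$\rho\le\tau\sqrt{R+1}$ with probability at least $e^{-R-1}$. The theorem applies in any dimension, with
$\epsilon=4\tau\sqrt{R+1}$ and $16(R+1)$ in place of $R$.
\item Comparing Lipschitz transforms of $\eta$, such as outputs of a mean-pooling network, gives a rule with $K=1$
on a ball $\{\rho\le\epsilon\}$. The theorem applies with the acceptance rates of that underlying scheme.
\end{itemize}

\section{The special case of finite rank}\label{sec:rank}

Theorem~\ref{thm:lower} is uninformative when the $h_\theta$ lie in a space of small dimension. Define
$$
q_r=\sup_{v_1,\dots,v_r}\pi_1\big\{\theta:h_\theta\in\spn(1,v_1,\dots,v_r)\big\},\qquad q_\infty=\lim_{r\to\infty}q_r,
$$
where the $v_i$ are measurable functions. For two exponential families, and in particular for iid replicates of
Gibbs random fields, $q_r=1$ for some $r$. This can also happen outside exponential families, because factors
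common to both likelihoods cancel from $h_\theta$.

To attain the lower bound we use standard regularity conditions.
\begin{itemize}
\item[(R)] Each $\Theta_j$ is compact and convex with nonempty interior, and $\pi_j$ has a density bounded away
from $0$ and $\infty$. Each $\log f_j(x|\cdot)$ is twice continuously differentiable. It is bounded in absolute
value, together with its first and second partial derivatives, by a function $M(x)$ with $P_\theta M^2<\infty$
for all $\theta$. For $\pi_1$-almost every $\theta$, the map $\theta_j\mapsto P_\theta\log f_j(\cdot|\theta_j)$
has a unique maximiser $\theta_j^*$, which is interior and has a nonsingular Hessian.
\end{itemize}
Then $\theta_1^*=\theta$, and we take $\psi(\theta)=\theta_2^*$.

\begin{theorem}\label{thm:main}
Let $0\le\gamma<1/2$ and $a>0$, and let $r\ge0$ be an integer.
\begin{itemize}
\item[(i)] Assume (A). If $a<(r+1)(1/2-\gamma)$, every sequence of schemes satisfies
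$$
\limsup_{n\to\infty}\PP(\alpha\ge n^{-a},\ \Delta\le n^\gamma)\le q_r .
$$
The same holds with $\bar\alpha$, or any $\alpha_\nu$, in place of $\alpha$.
\item[(ii)] Assume (R). Then (A) holds. If $a>r(1/2-\gamma)$, then for any $v_1,\dots,v_r$ there is a sequence of
schemes such that
$$
\PP(\alpha\ge n^{-a},\ \bar\alpha\ge n^{-a-p_1/2})\to1,
$$
$\Delta=o_\PP(\sqrt n)$, and $\Delta=o_\PP(n^\gamma)$ on the event $\{h_\theta\in\spn(1,v_1,\dots,v_r)\}$.
\end{itemize}
Consequently, under (R) and when $a/(1/2-\gamma)$ is not an integer,
\begin{equation}\label{eq:main}
\sup_{\text{schemes}}\ \limsup_{n\to\infty}\ \PP\big(\alpha\ge n^{-a},\ |\Delta|\le n^\gamma\big)
=q_{\lfloor a/(1/2-\gamma)\rfloor}.
\end{equation}
\end{theorem}

Call a sequence of schemes \emph{polynomial} if $\PP(\bar\alpha\ge n^{-a})\to1$ for some $a$. Under (R), polynomial
schemes can achieve $B^\epsilon/B\to1$ on sets of parameters whose prior probability approaches $q_\infty$. They
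cannot exceed this probability even if an error factor $\exp(n^{0.49})$ is allowed. When $q_\infty=0$, every
polynomial sequence satisfies
$$
\PP\{B^\epsilon(\by)\le e^{-n^\gamma}B(\by)\}\to1\qquad\text{for all }\gamma<1/2,
$$
and (ii) shows that the exponent $1/2$ is optimal. This is compatible with the consistency theorems of \cite{mprr}
and \cite{grazian}, since $\log B$ has order $n$ for separated models.

\begin{proof}[Proof of (i)]
Fix $\kappa\in(0,1)$. Choose compact sets $C_j\subset\Theta_j$ such that
$\Theta_0=\{\theta\in C_1:\psi(\theta)\in C_2\}$ has prior probability at least $1-\kappa$. By continuity,
$f_{\min}(x)=\min_{C_1}f_1(x|\cdot)$ is positive, and the sets
$$
\mathcal X_b=\Big\{x:\max_{C_1\times C_2}|\log f_1(x|\theta_1)-\log f_2(x|\theta_2)|\le b\Big\}
$$
increase to $\mathcal X$. For large $b$, condition \eqref{eq:minor} holds, with some $c>0$, for the law $\mu^{(b)}$
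whose density is proportional to $f_{\min}\II_{\mathcal X_b}$. We claim that $\omega_r(\sigma)\le q_r+\kappa$ for
suitable $b$ and $\sigma$.

Let $k=r+1$ and draw $\theta^1,\dots,\theta^k$ independently from $\pi_1$. Let $\mathcal I$ be the event that they
lie in $\Theta_0$ and that $1,h_{\theta^1},\dots,h_{\theta^k}$ are linearly independent. On $\mathcal I$, let
$\Gamma_b$ be the covariance matrix of the $h_{\theta^j}$ under $\mu^{(b)}$. The null spaces of $\Gamma_b$ decrease
with $b$ and have trivial intersection, so $\Gamma_b$ is eventually nonsingular. We can therefore choose $b$, and
then $\sigma>0$, such that
$$
\Pr\{\mathcal I,\ \lambda_{\min}(\Gamma_b)\le k\sigma^2\}\le\kappa^k .
$$
Let $T$ be one of the sets of parameters in the definition of $\omega_r(\sigma)$. Drawing the $\theta^j$ one at a
time shows that, with probability at least $(\pi_1(T)-q_r)_+^k$, they all lie in $T$ and $\mathcal I$ occurs. On
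this event each $h_{\theta^j}$ is within $\sigma$ of an element of $\spn(1,v_1,\dots,v_r)$. As $k>r$, some
combination of these $k$ elements, with a unit vector of coefficients, is constant. The same combination of the
$h_{\theta^j}$ has variance at most $k\sigma^2$. Hence $\pi_1(T)\le q_r+\kappa$, which proves the claim.

Apply Theorem~\ref{thm:lower} with $R=a\log n$, $\delta=n^\gamma$ and $s=\log^2n$. By (A),
$\PP\{\by\in E_\theta(s)\}\to1$. The second term of \eqref{eq:lower} is
$O(n^{a/(r+1)+\gamma-1/2}\log^3n)$ and tends to zero. The upper limit is thus at most $q_r+2\kappa$, and $\kappa$
is arbitrary.
\end{proof}

\begin{proof}[Proof of (ii)]
We argue at a fixed $\theta$ satisfying (R), with constants depending on $\theta$. The schemes will not depend on
$\theta$, and statements in probability pass to $\PP$ by dominated convergence.

\smallskip
\emph{Step 1: Laplace bounds.} Let $\mathcal F$ consist of all functions $\log f_j(\cdot|\theta_j)$ and their first
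partial derivatives in $\theta_j$. It is a finite union of classes that are Lipschitz in a bounded Euclidean
parameter, with a square-integrable Lipschitz constant. Such classes are Donsker
\citep[Example 19.7]{vdv}. So the process $\mathbb G_ng=n^{-1/2}\sum_i\{g(y_i)-P_\theta g\}$ is asymptotically
tight in $\ell^\infty(\mathcal F)$.

Put $D_j=\sqrt n\,|\theta_j-\theta_j^*|$. By compactness and the conditions on the maximiser, the expectation of
$\ell_j(\theta_j^*;\by)-\ell_j(\theta_j;\by)$ lies between $c_1D_j^2$ and $c_2D_j^2$, with $c_1,c_2>0$. Its centred
part is at most $WD_j$ in absolute value, where $W=\sqrt{p_j}\sup_{\mathcal F}|\mathbb G_n|=O_P(1)$. Thus
\begin{equation}\label{eq:sandwich}
-c_2D_j^2-WD_j\le\ell_j(\theta_j;\by)-\ell_j(\theta_j^*;\by)\le-c_1D_j^2+WD_j .
\end{equation}
Integrating against $\pi_j$ gives
\begin{equation}\label{eq:laplace}
\log w_j(\by)=\ell_j(\theta_j^*;\by)-\frac{p_j}2\log n+O_P(1),\qquad
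U_j:=\log\int e^{D_j}\,\pi_j(\mathrm d\theta_j|\by)=O_P(1).
\end{equation}
In particular (A) holds.

\smallskip
\emph{Step 2: the scheme and its error.} Let $\Theta_v=\{\theta:h_\theta\in\spn(1,v_1,\dots,v_r)\}$. Without
shrinking this set, we may take each $v_i$ to be zero or one of the $h_\theta$, so that $|v_i|\le2M$. Let $\phi$
consist of $v_1,\dots,v_r$ and the functions $n^{\gamma-1/2}g$, $g\in\mathcal F$, with parameters restricted to
countable dense sets. Let $\epsilon=\tau n^\gamma$, where $\tau>0$ and $\tau\sqrt{p_j}\le1$ for both $j$.

If $\rho(\by,\bz)\le\epsilon$, then by continuity $|\sum_ig(z_i)-\sum_ig(y_i)|\le\tau\sqrt n$ for all
$g\in\mathcal F$. Integrating the gradient along a segment,
$$
\big|\{\ell_j(\theta_j;\bz)-\ell_j(\theta_j^*;\bz)\}-\{\ell_j(\theta_j;\by)-\ell_j(\theta_j^*;\by)\}\big|
\le\tau\sqrt{p_j}\,D_j .
$$
Exponentiate and integrate against the posterior given $\by$. By Jensen's inequality,
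$\log w_j-\ell_j(\theta_j^*;\cdot)$ differs by at most $\tau\sqrt{p_j}\,U_j$ between $\by$ and $\bz$. Since
$B^\epsilon(\by)$ is an average of $B(\bz)$, whenever $\alpha>0$ we have
\begin{equation}\label{eq:upper}
|\Delta|\le\operatorname*{ess\,sup}_{\bz:\,\rho(\by,\bz)\le\epsilon}|H_\theta(\bz)-H_\theta(\by)|
+\tau(\sqrt{p_1}\,U_1+\sqrt{p_2}\,U_2).
\end{equation}
The first term is at most $2\tau\sqrt n$. For $\theta\in\Theta_v$ it is almost surely at most
$C(\theta)\tau n^\gamma$.

\smallskip
\emph{Step 3: acceptance rates.} Fix $\tau$ and $\kappa>0$. For large $n$ there is a set of $P_\theta^n$-probability
at least $1-\kappa$ on which three properties hold. The vector of the sums of the $v_i$ lies in a fixed cube of
side $O(\sqrt n)$. The process $\mathbb G_n$ lies in one of a bounded number of balls of radius $\tau/8$. Finally,
$w_1\ge c_3n^{-p_1/2}e^{\ell_1(\theta;\cdot)}$ for a constant $c_3>0$.

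This set splits into $O(n^{r(1/2-\gamma)})$ cells of $\rho$-diameter at most $\epsilon/4$. Take $a'$ with
$r(1/2-\gamma)<a'<a$. The cells of probability below $n^{-a'}$ have total probability $o(1)$. On the other cells,
$\alpha\ge n^{-a'}$ and $\bar\alpha\ge c_3n^{-a'-p_1/2}/2$. So the assertion on acceptance rates holds under $\PP$
for every fixed $\tau$, and hence for some sequence $\tau_n\to0$. With this sequence, \eqref{eq:upper} gives both
assertions on $\Delta$.
\end{proof}

\section{Unavoidable ratios}\label{sec:examples}

\subsection{The Poisson--geometric and normal illustrations}

The first example of \cite{rmp} compares a Poisson model, with an $\mathcal E(1)$ prior, and a geometric model,
with a uniform prior. The second compares $\mathcal N(\theta,\sigma_1^2)$ and $\mathcal N(\theta,\sigma_2^2)$, with
$\sigma_1\ne\sigma_2$ and a $\mathcal N(0,\sigma_0^2)$ prior. With $S=\sum_iy_i$, the evidences are
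$$
\frac{S!}{(n+1)^{S+1}\prod_iy_i!}\qquad\text{and}\qquad\frac{S!\,n!}{(S+n+1)!}
$$
in the first case, and
$$
(2\pi\sigma_j^2)^{-n/2}\Big(1+\frac{n\sigma_0^2}{\sigma_j^2}\Big)^{-1/2}
\exp\Big\{-\frac{\sum_iy_i^2}{2\sigma_j^2}+\frac{S^2}{2\sigma_j^2(n+\sigma_j^2/\sigma_0^2)}\Big\}
$$
in the second. Stirling's formula and the central limit theorem give (A), whichever model is true, with $\psi$
matching the means. Parametrise by the mean $\theta$. Up to a nonzero factor and an additive constant,
$h_\theta(x)$ equals
$$
x\log(1+\theta)-\log x!\qquad\text{and}\qquad x^2-2\theta x,
$$
respectively. Hence $q_0=q_1=0$ and $q_2=1$ in both cases.

Condition (R) fails here, but the upper bound is direct. Take $\phi(x)=(x,\log x!)$ or $\phi(x)=(x,x^2)$, the
completions of \cite{didelot}. By the formulas above, $\log B$ is a Lipschitz function of $\eta$, uniformly in $n$,
as long as $S/n$ stays bounded. So $\Delta=O_\PP(\epsilon)$ for $\epsilon=\tau_nn^\gamma$, and the count of cells
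in Step 3 above applies with $r=2$.

At local acceptance rate $n^{-a}$ with $0<a<1$, the optimal discrepancy thus has exponent $(1-a)/2$. With $a>1$ it
can be made to vanish. No other additive summary improves on the completed statistics in this sense.

\subsection{A normal--Laplace illustration}

\cite{mprr} compare normal and Laplace location models with unit variance, and find a single statistic that
selects between them consistently. Here Theorem~\ref{thm:lower} gives the exact order of the error, including at
acceptance rates far below polynomial.

\begin{theorem}\label{thm:laplace}
Consider these two models, in either order, with priors on $[0,1]$ whose densities are bounded away from $0$ and
$\infty$. Let $R=R_n\ge\log n$ and $\delta=\delta_n>0$.
\begin{itemize}
\item[(i)] If $R=o(n^{1/5})$ and $\delta/(\sqrt n\,R^{-3/2})\to0$, every sequence of schemes satisfies
$\PP(\bar\alpha\ge e^{-R},\ \Delta\le\delta)\to0$.
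\item[(ii)] If $\delta/(\sqrt n\,R^{-3/2})\to\infty$, there are schemes with $|\Delta|\le\delta$ for every sample
and $\PP(\bar\alpha\ge e^{-R})\to1$.
\end{itemize}
\end{theorem}

In particular, the best discrepancy at a polynomial acceptance rate has order $\sqrt n/(\log n)^{3/2}$. The
exponent agrees with the small-ball exponent of integrated Brownian motion \citep{ks}.

\begin{proof}
By symmetry $\psi(\theta)=\theta$, and
$h_\theta(x)=\pm\{\sqrt2\,|x-\theta|-(x-\theta)^2/2\}$ up to a constant. For both models, the expected log-density
has a second derivative on $[0,1]$ that lies between two negative constants. The centred log-likelihoods have
Lipschitz constants $O_P(\sqrt n)$, by the central limit theorem for the normal model and by the
Dvoretzky--Kiefer--Wolfowitz inequality for the Laplace model. So \eqref{eq:sandwich} and \eqref{eq:laplace} hold.

\smallskip
\emph{Part (i).} Condition \eqref{eq:minor} holds with $\Theta_0=[0,1]$ and $\mu$ uniform on $[0,1]$. We first show
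\begin{equation}\label{eq:width}
\omega_r(\sigma)\le C(r+3)\sigma^{2/3}.
\end{equation}
Let $V=\spn(1,x,x^2,v_1,\dots,v_r)$. It suffices to bound the length $\lambda$ of the set of $\theta\in[0,1]$ with
$\dist(|\cdot-\theta|,V)<\sigma$. Suppose $\lambda>0$, and put $N=2(r+3)$ and $w=\lambda/(4N)$. A greedy choice
gives $N$ points $\theta^j$ of this set in $[w,1-w]$, at mutual distances at least $2w$.

Let $e(x)=\sqrt{5/8}\,(3x^2-1)\II_{|x|\le1}$ and $e_j(x)=w^{-1/2}e\{(x-\theta^j)/w\}$. The $e_j$ are orthonormal and
orthogonal to affine functions. Hence
$$
\langle e_i,|\cdot-\theta^j|\rangle=c_0w^{3/2}\,\II_{i=j},\qquad c_0=\tfrac12\sqrt{5/8}.
$$
Let $\Pi$ be the orthogonal projection on $\spn(e_1,\dots,e_N)$. Then $\dist(e_j,\Pi V)<\sigma/(c_0w^{3/2})$, while
$\sum_j\dist(e_j,\Pi V)^2=N-\dim\Pi V\ge N/2$. So $w^3<2\sigma^2/c_0^2$, which proves \eqref{eq:width}.

Apply Theorem~\ref{thm:lower} with $r=\lceil R\rceil$, $s=\log n$ and $\sigma=\kappa R^{-3/2}$. By
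\eqref{eq:laplace}, $\PP\{\by\in E_\theta(s)\}\to1$. The factor $(2e^R\log n)^{1/(r+1)}$ is bounded and
$t=O(\delta+R)$. The probability in (i) is therefore at most
$$
C\kappa^{2/3}+C\,\frac{(\delta+R)R^{3/2}}{\kappa\sqrt n}+o(1).
$$
Let $n\to\infty$ and then $\kappa\to0$.

\smallskip
\emph{Part (ii).} Let $\phi$ consist of $x$, $x^2$ and the functions $|x-v|$ for rational $v\in[0,1]$, and let
$\epsilon=\delta/3$. If $\rho(\by,\bz)\le\epsilon$, then $\ell_1(\theta_1;\cdot)-\ell_2(\theta_2;\cdot)$ differs
between $\by$ and $\bz$ by at most $(1/2+1+\sqrt2)\epsilon\le\delta$, for all $\theta_1,\theta_2$. Thus
$$
e^{\ell_1(\theta_1;\bz)+\ell_2(\theta_2;\by)}\le e^\delta\,e^{\ell_1(\theta_1;\by)+\ell_2(\theta_2;\bz)}.
$$
Integrating against both priors gives $B(\bz)\le e^\delta B(\by)$, and the reverse inequality follows by symmetry.
The acceptance region contains a neighbourhood of $\by$, so $|\Delta|\le\delta$ for every $\by$.

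To bound the acceptance rate, fix $\theta\in(0,1)$ and put
$X(v)=n^{-1/2}\sum_i(|y_i-v|-P_\theta|\cdot-v|)$. This continuous function has the Faber--Schauder expansion
$$
X(v)=(1-v)X(0)+vX(1)+\sum_{l\ge0}\sum_{i=1}^{2^l}X_{li}\Lambda_{li}(v).
$$
Here $\Lambda_{li}$ is the tent of height one on the $i$th dyadic interval of length $2^{-l}$, and $X_{li}$ is the
value of $X$ at the midpoint minus the mean of its values at the endpoints. The corresponding second difference of
$|x-\cdot|$ vanishes for $x$ outside the interval and is at most $2^{-l}$ in absolute value. Both model densities
are at most one, so $\EE X_{li}^2\le2^{-3l}$.

Fix an integer $L\ge0$. Let $Z_{li}$ be the integer nearest to $X_{li}/d_l$, where $d_l=2^{-3L/2-|l-L|/4}$. Also
round, with mesh $2^{-3L/2}$, the four variables $X(0)$, $X(1)$, $n^{-1/2}\sum_i(y_i-\EE y_i)$ and
$n^{-1/2}\sum_i(y_i^2-\EE y_i^2)$. Call the resulting list the code of $\by$. Two samples with the same code
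satisfy
$$
\rho(\by,\bz)\le\sqrt n\Big(2^{-3L/2}+\sum_ld_l\Big)\le13\sqrt n\,2^{-3L/2}.
$$
Take the smallest $L$ for which the right-hand side is at most $\epsilon/4$. Then
$2^L=O\{1+(\sqrt n/\delta)^{2/3}\}=o(R)$.

An integer variable $Z$ with $\EE Z^2\le\varsigma^2$ has entropy at most $2\log(1+2\varsigma)$. Indeed,
$\EE|Z|\le\min(\varsigma,\varsigma^2)$, so comparison with the law proportional to
$\{\varsigma/(1+\varsigma)\}^{|z|}$ bounds the entropy by $\log(1+2\varsigma)+\min(1,\varsigma)$. Since
$|Z_{li}|\le2|X_{li}|/d_l$, we may take $\varsigma_l=2\cdot2^{3(L-l)/2+|l-L|/4}$ for $Z_{li}$. As
$\sum_l2^l\varsigma_l^2<\infty$, only finitely many $Z_{li}$ are nonzero almost surely, and the code is a discrete
variable. Its entropy is at most
$$
C(1+L)+C\sum_{l\le L}2^l(1+L-l)+C\sum_{l>L}2^l\,2^{-5(l-L)/4}=O(2^L)=o(R).
$$
By Markov's inequality, with probability tending to one, the cell of samples sharing the code of $\by$ has
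$P_\theta^n$-probability at least $e^{-R/4}$.

By \eqref{eq:laplace}, the set $T=\{w_1\ge n^{-2/3}e^{\ell_1(\theta;\cdot)}\}$ has probability tending to one. The
cells with less than half of their mass in $T$ have total mass at most $2P_\theta^n(T^c)$. Hence, with probability
tending to one,
$$
\bar\alpha\ge\tfrac14n^{-2/3}e^{-R/4}\ge e^{-R},
$$
where we used $R\ge\log n$. Integrating over $\theta$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:end}

For iid data, the discrepancy found by \cite{rmp} cannot in general be removed by a better additive summary, or by
an integral probability metric on the whole sample, at a polynomial acceptance rate. Formula \eqref{eq:main} says
when it can be removed and at what cost. When $q_\infty=0$, ABC may select the right model while understating the
evidence for it by a factor $\exp(n^{1/2-o(1)})$ or more.

The schemes attaining our bounds are built from the likelihoods, and we have ignored Monte Carlo error. They show
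that the lower bounds are sharp and are not practical algorithms. We have not treated dependent data or the
integer boundary cases of \eqref{eq:main}. We do not know whether the quarter tolerance can be avoided for hard
thresholds in infinite dimension. Finally, in the normal--Laplace example, a vanishing discrepancy is impossible at
acceptance rate $e^{-R}$ when $R=o(n^{1/5})$ and possible when $R/n^{1/3}\to\infty$. The threshold between these
two ranges remains open.

\end{document}
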